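# The exact first-order cost of an unknown spread in multi-armed bandits with temporally-partitioned rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Multi-Armed Bandit problem with Temporally-Partitioned Rewards (TP-MAB) when the agent is not told how rewards are spread over time. The spread may differ between arms and may have unbounded support. We measure delay by $D_T$, the reward-weighted delay of the optimal arm alone. Our anytime algorithm, `TP-LCB-FR`, has regret at most $(H+\varepsilon)\ln T+(c+\varepsilon)D_T+C$, where $C$ depends on neither the horizon nor the spreads. If $H$ is the Hoeffding constant, then $c=1$. For $K$ arms with a common reward cap, this divides the two main terms of the bound of van den Broek et al. by $16$ and by at least $2(K-1)$. If $H$ is the smaller Lai–Robbins constant, then $c=2-2/e\approx1.264$. We prove matching lower bounds for every joint growth of horizon and delay. In particular, no policy attains the Lai–Robbins constant together with a delay coefficient below $2-2/e$.

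## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly pulls one of $K$ arms and tries to earn almost as much as the best arm would give. In the TP-MAB setting of Romano et al. [13], the reward of a pull arrives in parts during the following rounds. Van den Broek et al. [15, 16] describe its arrival by the $\beta$-spread property. The rounds after a pull form groups of length $\phi$, and group $k$ carries at most a fraction $B(k)$ of the maximum reward. Their algorithm `TP-UCB-FR-G` takes this description as input and pays for the delay once for each suboptimal arm. They leave arm-dependent and unbounded spreads as open directions.

The following example shows the difficulty of an unknown spread. A shop can display one of two offers. The first leads to an immediate sale with a small probability $v$. The second leads to a sale with probability $y>v$, but only $\lambda$ rounds later. For $\lambda$ rounds the second offer looks worthless, so an agent that explores at the optimal rate displays it only about $(\ln\lambda)/v$ times.

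Then the sales start to arrive. If $y<ev$, these few samples cannot rule out, with error probability $1/\lambda$, that the second offer is the worse one. The agent has to take new samples and wait a second time. It loses $2\lambda(y-v)$, which approaches $(2-2/e)\lambda y$ as $y$ approaches $ev$.

Our main contribution is to prove that this loss is unavoidable, and that no other spread or number of arms gives a larger factor. If the agent explores at the slightly higher rate given by Hoeffding's inequality, the factor drops to $1$. The table shows the resulting bounds for unit reward caps and a unique optimal arm. Here $\Delta_i=\mu^*-\mu_i$ is the gap of arm $i$, $\|B\|^2=\sum_kB(k)^2$, and $D_T\le\phi\sum_kkB(k)$.

| Result | Knowledge of the spread | Coefficient of $\ln T$ | Delay term |
|---|---|---|---|
| [15, 16] | $B$ and $\phi$ | $8\Vert B\Vert^2\sum_i1/\Delta_i$ | $2(K-1)\phi\sum_kkB(k)$ |
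| Theorem 5.1(a) | the number $\Vert B\Vert^2$ | $\frac12\Vert B\Vert^2\sum_i1/\Delta_i$ | $D_T$ |
| Theorem 5.1(b) | none | $\sum_i\Delta_i/\mathrm{kl}(\mu_i,\mu^*)$ | $(2-2/e)D_T$ |

Our bounds are uniform over spreads, so the delay may be as long as the horizon. They are first-order bounds: unlike that of [15], they contain an additive constant that we do not make explicit.

## 2 Background and Related Work

Without delays, Lai and Robbins [9] identified the smallest possible coefficient of $\ln T$ in the regret. Garivier and Cappé [2] showed that `KL-UCB` guarantees the Bernoulli value of this coefficient for all rewards in $[0,1]$.

Joulani et al. [8] showed that delayed feedback costs an additive penalty in stochastic bandits. Vernade et al. [18] attained the Lai–Robbins constant for delayed conversions with a known delay distribution. Manegueu et al. [12] allowed arm-dependent delays under a polynomial tail condition. Wang et al. [19] obtained logarithmic regret for composite anonymous feedback without knowing the reward interval.

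For reward-dependent delays, Lancewicki et al. [10] obtained a penalty of order $\ln K$ times delay quantiles of the optimal and suboptimal arms. Han [4] removed the quantile of the optimal arm. In both works zero rewards are reported explicitly, whereas our agent cannot tell whether a pull has finished paying. Van der Hoeven and Cesa-Bianchi [17] studied bounds in terms of the comparator's delays in the nonstochastic setting. These works do not determine the best coefficient of the delay penalty, or how it depends on the coefficient of $\ln T$.

The closest works are [13] and [15, 16], whose model we extend. We borrow several ideas from the literature. Replacing unseen rewards by zero is the method of fictitious realizations of [13], and [10] uses it to form lower confidence bounds. Exploring an arm until a divergence test excludes it follows Honda and Takemura [6]. Setting sample sizes from a cheap preliminary estimate appears in [1, 3, 7]. The inequality that produces the number $e$ corresponds to a classical fact about the capacity-achieving inputs of binary channels [11, 14].

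## 3 Problem Formulation

There are $K\ge2$ arms. Each pull of arm $i$ draws an independent copy of a nonnegative sequence $(X^i_1,X^i_2,\dots)$ with cumulative reward $R^i=\sum_jX^i_j\le1$. If the pull is made in round $s$, the agent sees $X^i_j$ at the end of round $s+j-1$ and knows which pull it belongs to. When the arm $i_t$ of round $t$ is chosen, this pull has *age* $t-s$ and has revealed its first $t-s$ terms.

Let $\mu_i=\mathbb E R^i$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. We assume that some gap is positive and write $\Delta_{\min}$ for the smallest positive gap. With $N_i(T)$ the number of pulls of arm $i$ in the first $T$ rounds, the regret is
$$\mathcal R_T=\sum_i\Delta_i\,\mathbb E N_i(T).$$

For an integer $\phi\ge1$, unknown to the agent, the *z-groups* are $Z^i_k=\sum_{(k-1)\phi<j\le k\phi}X^i_j$. The choice $\phi=1$ is allowed. For $a\in\{0,1,\dots,\infty\}$, put
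$$S^i(a)=\sum_{k:\,k\phi\le a}Z^i_k,\qquad m_i(a)=\mathbb E S^i(a).$$
A pull of age at least $a$ has paid between $S^i(a)$ and $R^i=S^i(\infty)$.

Let $d$ be either $\mathrm{sq}(x,v)=2(x-v)^2$ or the Bernoulli divergence $\mathrm{kl}(x,v)$. The agent is given numbers $\rho_i\ge1$, and we write $d_i=\rho_id$. We require that the average $\bar S_{i,n}(a)$ of $n$ independent copies of $S^i(a)$ satisfies
$$\mathbb P\big(n\,d_i(\bar S_{i,n}(a),m_i(a))\ge u\big)\le2e^{-u}\qquad\text{for all }i,n,a\text{ and }u>0.\tag{1}$$
With $\rho_i=1$, condition (1) holds for every instance, whatever the dependence between partial rewards. We define
$$H_d=\sum_{i:\Delta_i>0}\frac{\Delta_i}{d_i(\mu_i,\mu^*)}.$$

In the $\beta$-spread setting, $B$ is a probability mass function on $\{1,\dots,\alpha\}$ and $Z^i_k\in[0,\bar R^iB(k)]$, where we scale the caps so that $\bar R^i\le1$. The z-groups are independent, as assumed in [13] and used in [15]. Condition (1) then holds in two stronger forms (Appendix A.1):
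$$d=\mathrm{sq},\quad\rho_i=\frac1{(\bar R^i)^2\|B\|^2};\qquad\qquad d=\mathrm{kl},\quad\rho_i=\frac1{\max_kB(k)}.\tag{2}$$
In this setting, the upper bound proved for `TP-UCB-FR-G` in [15] is at least
$$\sum_{i:\Delta_i>0}\frac{8(\bar R^i)^2\|B\|^2\ln T}{\Delta_i}+2\phi\sum_kkB(k)\sum_{i:\Delta_i>0}\bar R^i.\tag{3}$$
We ask for the best replacements of these two terms when the spread is unknown.

## 4 Solution approach: the delay mass

We replace the caps $B(k)$ by what the optimal arm actually pays. The resulting quantity is used only in the analysis.

**Definition 4.1 (delay mass).** Fix any optimal arm $*$. Its *residual* at age $a$ is $f(a)=\mu^*-m_*(a)$, and its *delay mass* is
$$D_T=\sum_{a=0}^{T-1}f(a)=\sum_k\min\{k\phi,T\}\,\mathbb EZ^*_k.$$

The function $f$ is nonnegative and nonincreasing. Under $\beta$-spread, $D_T\le\bar R^*\phi\sum_kkB(k)$.

A small family of instances suffices for the lower bound. Fix an integer $\rho\ge1$. A *lump instance* has means $\mu\in[0,1)^K$ and integer lags $\lambda_1,\dots,\lambda_K\ge1$. Its only nonzero partial rewards are $X^i_{\lambda_i}\sim\mathrm{Binomial}(\rho,\mu_i)/\rho$. With $\phi=1$, it satisfies (1) for both divergences with $\rho_i=\rho$, and $D_T=\mu^*\min\{\lambda_*,T\}$.

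**Definition 4.2.** A policy is *robust* if for every $\mu$ there is a constant $C(\mu)$ such that $\mathcal R_T\le C(\mu)(1+\ln T+D_T)$ for all $T$ and all lump instances with means $\mu$. It is *efficient* if $\limsup_T\mathcal R_T/\ln T\le H_{\mathrm{kl}}$ on every lump instance whose lags all equal $1$.

Any bound of the form we seek implies robustness. Efficiency asks only for the Lai–Robbins constant when there is no delay.

**Theorem 4.3.** *Let $K\ge3$ and $\varepsilon\in(0,1)$. For each of the following statements there is a mean vector $\mu$ such that the statement holds on the lump instance with lags $(\lambda,1,2\lambda,1,\dots,1)$, for all sufficiently large $\lambda$ and all $T\ge2\lambda$.*

*(a) Every robust policy satisfies*
$$\mathcal R_T\ge(1-\varepsilon)\big(H_{\mathrm{sq}}\ln T+D_T\big).$$

*(b) Every robust and efficient policy satisfies*
$$\mathcal R_T\ge(1-\varepsilon)\big(H_{\mathrm{kl}}\ln T+(2-2/e)D_T\big).$$

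Policies may be randomized, and the threshold on $\lambda$ may depend on the policy. The ratio between $D_T$ and $\ln T$ is unrestricted, so the theorem also shows that the two costs add up when they have the same order.

### 4.1 Regret lower bound

*Proof.* We use the change of measure of [9] in the following form.

**Fact.** Let $P$ and $Q$ be lump instances that differ only in the mean of arm $i$, which is a fixed $p$ under $P$ and a fixed $q\in(0,1)\setminus\{p\}$ under $Q$. Fix $\kappa\in(0,1)$ and let $u\to\infty$, where the lags may depend on $u$. Let $A$ be an event determined by the actions up to some round. Suppose that, on $A$, at most $n=\lfloor\kappa\ln u/(\rho\,\mathrm{kl}(p,q))\rfloor$ rewards of arm $i$ are revealed before that round. If $Q(A)\le u^{-1+o(1)}$, then $P(A)\to0$.

To prove the Fact, draw the successive rewards of each arm in advance. The event $A$ depends on the rewards of arm $i$ only through the first $n$. Let $\Lambda_n$ be their log-likelihood ratio and take $\kappa'\in(\kappa,1)$. Then
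$$P(A)\le u^{\kappa'}Q(A)+P(\Lambda_n>\kappa'\ln u).$$
The first term tends to zero by assumption, and the second by the law of large numbers.

We take $\mu=(y,v,y-\zeta,0,\dots,0)$ with $0<v<y-\zeta<y<1$, and call this instance $P$. For $T\ge2\lambda$ it has $D_T=y\lambda$. The parameters are chosen as follows.

- For (a), let $y=1/2$ and $v=\varepsilon/8$.
- For (b), choose $r\in(1,e)$ with $2-2/r>(1-\varepsilon/2)(2-2/e)$ and let $y=rv$. As $v\to0$, the ratio $\mathrm{kl}(rv,v)/\mathrm{kl}(0,v)$ tends to $r\ln r-r+1<1$. Fix $v$ so small that
$$\mathrm{kl}(y,v)<\mathrm{kl}(0,v).\tag{4}$$

Write $H$ for $H_{\mathrm{sq}}$ in (a) and for $H_{\mathrm{kl}}$ in (b). As $\zeta\to0$, the term of arm 3 in $H$ diverges while the other terms stay fixed. Also, $\mathrm{kl}(\frac12-\zeta,\frac12)\sim2\zeta^2$. In both cases we can therefore fix $\zeta$ such that
$$\frac{\zeta}{\rho\,\mathrm{kl}(y-\zeta,y)}>(1-\varepsilon/2)H.\tag{5}$$

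#### Step 1: the first $\lambda$ rounds

Let $P^0$ have means $(0,v,0,\dots,0)$ and all lags equal to $1$. The first $\lambda$ actions have the same law under $P$ and $P^0$. Robustness on $P^0$ gives $\mathbb EN_2(\lambda)\ge\lambda-O(\ln\lambda)$. Under $P$, arm 2 therefore causes regret at least
$$(1-v/y-o(1))D_T.\tag{6}$$

Suppose now that the policy is also efficient, and let $n_0=\ln\lambda/(\rho\,\mathrm{kl}(0,v))$. Fix $i\ne2$ and $z\in(0,1)$, and let $A=\{N_i(\lambda)\le(1-z)n_0\}$. Obtain $Q$ from $P^0$ by raising the mean of arm $i$ to some $q>v$ with $(1-z)\mathrm{kl}(0,q)<\mathrm{kl}(0,v)$.

On $A$, at least $\lambda-n_0$ pulls have gap at least $q-v$ under $Q$. Robustness gives $Q(A)=O(\ln\lambda/\lambda)$, and the Fact gives $P^0(A)\to0$. Since $z$ is arbitrary, $\mathbb E(1-N_i(\lambda)/n_0)_+\to0$ for every $i\ne2$.

Efficiency on $P^0$ states that $\sum_{i\ne2}\mathbb EN_i(\lambda)\le(K-1+o(1))n_0$. Together these two bounds give
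$$\mathbb E\,|N_1(\lambda)/n_0-1|\to0.\tag{7}$$

#### Step 2: an efficient policy waits twice

This step concerns (b) only. Let $P^1$ be $P$ with the mean of arm 3 set to zero. The first $2\lambda$ actions have the same law under $P$ and $P^1$.

By (4), for every small $z>0$ there is $q\in(0,v)$ with $(1+z)\mathrm{kl}(y,q)<\mathrm{kl}(0,v)$. Let $Q$ be $P^1$ with the mean of arm 1 lowered to $q$, and let
$$A=\{N_1(\lambda)\le(1+z)n_0\ \text{ and }\ N_2(2\lambda)\le(2-z)\lambda\}.$$
Under $Q$, arm 2 is optimal and has lag $1$, so the delay mass is at most $1$. Robustness gives $Q(A)=O(\ln\lambda/\lambda)$.

Only the pulls of arm 1 made in the first $\lambda$ rounds are revealed before round $2\lambda$. The Fact thus gives $P^1(A)\to0$. By (7), the first condition in $A$ holds with probability tending to one, so the second fails with probability tending to one. Since $z$ is arbitrarily small, arm 2 causes regret at least
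$$(2-o(1))\lambda(y-v)=(2-2/r-o(1))D_T\tag{8}$$
under $P$.

#### Final step: adding the cost of exploration

If $\lambda>\ln^2T$, then $H\ln T\le H\sqrt\lambda=o(D_T)$, and (6) and (8) already prove the theorem.

Suppose that $\lambda\le\ln^2T$. Fix $z\in(0,1)$ and let
$$A=\Big\{N_3(T)\le\frac{(1-z)\ln T}{\rho\,\mathrm{kl}(y-\zeta,y)}\Big\}.$$
Obtain $Q$ from $P$ by raising the mean of arm 3 to some $q>y$ with $(1-z)\mathrm{kl}(y-\zeta,q)<\mathrm{kl}(y-\zeta,y)$. The delay mass of $Q$ is at most $2\ln^2T$, so robustness gives $Q(A)=O(\ln^2T/T)$. By the Fact, $P(A)\to0$, uniformly over these $\lambda$.

By (5), with $z$ small enough, arm 3 causes regret at least $(1-\varepsilon)H\ln T$ for large $T$. Adding the regret of arm 2 from (6) or (8) completes the proof. ∎

## 5 Algorithm for the TP-MAB setting with unknown spread

We now give an algorithm that attains both bounds of Theorem 4.3.

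### 5.1 TP-LCB-FR

The algorithm uses Lower Confidence Bounds with Fictitious Realizations. Its inputs are the divergences $d_i$ and a number $\gamma\in(0,1]$, which equals $1$ in our two main cases. Define
$$\ell_t=2+\ln t,\qquad L_t=\ell_t+\sqrt{\ell_t},\qquad q_t=\lceil\sqrt{\ell_t}\,\rceil,\qquad\eta_t=\ell_t^{-1/4},\qquad t^-=\lceil\eta_tt\rceil.$$

Each round is used either for exploration or for exploitation, and only exploration pulls enter the estimates. Let $n_i(t)$ count the exploration pulls of arm $i$ before round $t$. For $1\le n\le n_i(t)$, let $x_{i,n}(t)$ be the average amount received before round $t$ from the first $n$ of them. Set $x_{i,0}(t)=0$.

The *pilot estimate* of arm $i$ uses only its oldest pulls:
$$p_i(t)=x_{i,\min\{q_t,n_i(t)\}}(t).$$
The *certified value* of arm $i$ is its best lower confidence bound over all prefixes:
$$V_i(t)=\max_{1\le n\le n_i(t)}\mathrm{lcb}_i(x_{i,n}(t),n,L_t),\qquad\mathrm{lcb}_i(x,n,L)=\min\{v\in[0,x]:n\,d_i(x,v)\le L\}.$$
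An empty maximum is $0$. Let $V(t)=\max_iV_i(t)$. Let $d_i^+(x,v)$ equal $d_i(x,v)$ if $x<v$, and $0$ otherwise.

Writing $n=n_i(t)$, we call arm $i$ *open* in round $t$ if $n<2\sqrt{\ell_t}$, or if
$$n<\ell_t^2\quad\text{and}\quad\gamma\,n\,d_i^+\big(\max\{p_i(t),x_{i,n}(t)\},V(t)\big)\le L_t.\tag{9}$$

**Algorithm 1: `TP-LCB-FR`.** In each round $t=1,2,\dots$, breaking ties by arm number:

1. If some arm is open, explore by pulling an open arm.
2. Otherwise, if $V(t)\le V(t^-)+\eta_t$, exploit by pulling an arm that maximizes $V_i(t)$. We call such a round *calm*.
3. Otherwise, exploit by pulling an arm that maximizes $\max\{V_i(t),p_i(t)\}$. We call such a round *alert*.

The pilot estimate detects late rewards early, but it is wrong too often to be trusted at all times. A recent rise of $V$ is evidence that the delay mass is large, and in that case the errors of the pilot are affordable.

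**Theorem 5.1.** *Suppose that (1) holds and that $\theta\ge1$ satisfies*
$$d(v+\theta w,v)\ge\gamma\,d(v-w,v)\qquad\text{whenever }0<w\le v\text{ and }v+\theta w\le1.\tag{10}$$
*Let $c=2\theta/(1+\theta)$. For every $\varepsilon>0$ there is a constant $C$ such that the regret of* `TP-LCB-FR` *satisfies, for all $T\ge1$,*
$$\mathcal R_T\le\Big(\frac{H_d}{\gamma}+\varepsilon\Big)\ln T+(c+\varepsilon)D_T+C.$$
*The constant $C$ depends only on $\varepsilon$, the mean vector and the inputs of the algorithm. In particular:*

*(a) for $d=\mathrm{sq}$ and $\gamma=1$,*
$$\mathcal R_T\le(H_{\mathrm{sq}}+\varepsilon)\ln T+(1+\varepsilon)D_T+C;$$

*(b) for $d=\mathrm{kl}$ and $\gamma=1$,*
$$\mathcal R_T\le(H_{\mathrm{kl}}+\varepsilon)\ln T+(2-2/e+\varepsilon)D_T+C.$$

Condition (10) holds for $\mathrm{sq}$ with $\theta=\gamma=1$, which gives (a). Appendix A.3 shows that it holds for $\mathrm{kl}$ with any $\theta\in[1,e-1]$ and $\gamma=(1+\theta)\ln(1+\theta)-\theta$. The choice $\theta=e-1$ gives (b). The choice $\theta=1$ gives delay coefficient $1$ with a logarithmic coefficient of $H_{\mathrm{kl}}/(2\ln2-1)$, about $2.59H_{\mathrm{kl}}$.

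We next compare these bounds with earlier ones. Under $\beta$-spread, the first choice in (2) gives
$$H_{\mathrm{sq}}=\sum_{i:\Delta_i>0}\frac{(\bar R^i)^2\|B\|^2}{2\Delta_i},$$
which is one sixteenth of the coefficient in (3). With a common cap and a unique optimal arm, $D_T$ is at most $1/(2(K-1))$ times the delay term in (3). For uniform $B$ and a common cap, the second choice in (2) gives $\rho_i=\alpha$, and (b) matches the asymptotic lower bound of [13, Theorem 2].

Part (b) also shows that the asymptotic lower bound stated in [15, 16] cannot hold for every $B$. When $B(\alpha)=1$ and $\alpha\ge2$, that bound is $2\alpha/(\alpha+1)>1$ times the Bernoulli Lai–Robbins constant. Part (b) with $\rho_i=1$ attains that constant itself.

### 5.2 Regret upper bound

*Proof.* Let $a_t=\lfloor t/\ell_t^3\rfloor$, and call round $t$ *settled* if $f(a_t)\le\eta_t/2$. This property is deterministic. The proof has five steps.

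1. In a settled round, exploitation is optimal except with a summable probability.
2. Exploration in settled rounds costs about $(H_d/\gamma)\ln T$.
3. Up to the last unsettled round, $D_T$ is large enough to absorb exploration and estimation errors.
4. In that period, $\mu^*-V(t)$ is bounded by the residuals at any two sufficiently large ages whose sum is about $t$.
5. Summing over these pairs of ages gives the coefficient $c$.

#### 5.2.1 Preliminaries

Fix $\delta\in(0,\Delta_{\min}/12)$. A round is *large* if it exceeds a threshold that depends only on $\delta$ and $K$. We raise this threshold finitely many times below. Rounds that are not large contribute a constant to the regret.

Draw the reward sequences of the exploration pulls in advance, independently for each arm. Let $\bar S_{i,n}(a)$ and $\bar R_{i,n}=\bar S_{i,n}(\infty)$ be the averages over the first $n$ of them. Then $x_{i,n}(t)\le\bar R_{i,n}$ always. If these $n$ pulls all have age at least $a$, then also $x_{i,n}(t)\ge\bar S_{i,n}(a)$.

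Both divergences satisfy $d_i(x,v)\ge2(x-v)^2$, are convex in $v$, and increase when either argument moves away from the other. Consequently (Appendix A.2), $\mathrm{lcb}_i$ is nondecreasing in $x$, and for $L'\ge L>0$,
$$\mathrm{lcb}_i(x,n,L)\ge x-\sqrt{L/(2n)},\qquad\mathrm{lcb}_i(x,n,L')\ge\mathrm{lcb}_i(x,n,L)-(1-L/L').\tag{11}$$
Received amounts only grow, so
$$V(t)\ge V(s)-(1-L_s/L_t)\qquad\text{for }s\le t.\tag{12}$$
Monotonicity in $x$ also gives
$$n\,d_i(\bar R_{i,n},\mu_i)\le L_t\ \text{ for all }1\le n\le n_i(t)\quad\Longrightarrow\quad V_i(t)\le\mu_i.\tag{13}$$

An open arm has fewer than $\ell_t^2$ exploration pulls, because $2\sqrt{\ell_t}\le\ell_t^2$. Each arm is therefore explored at most $2\ell_t^2$ times in the first $t$ rounds. At most $J_t=\lfloor2K\ell_t^2\rfloor$ of these rounds are exploration rounds.

#### 5.2.2 Deriving the upper bound

**Step 1: exploitation in settled rounds.** Let $G_t$ be the event that
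$$n\,d_i(\bar S_{i,n}(a),m_i(a))\le\ell_t+\tfrac12\sqrt{\ell_t}\qquad\text{for all }i,\ 1\le n\le2\ell_t^2,\ a\in\{a_t,\infty\}.$$
By (1), $\mathbb P(G_t^c)\le8K\ell_t^2e^{-\ell_t-\sqrt{\ell_t}/2}$, which is summable in $t$. The rounds in which $G_t$ fails thus contribute a constant to the regret.

Let $t$ be large and settled, and suppose that $G_t$ holds. Every round $s\in[t^-/2,t]$ has $\ell_t-\ell_s\le\ln(2/\eta_t)=O(\ln\ell_t)$. Hence
$$L_s\ge\ell_t+\tfrac12\sqrt{\ell_t},\qquad1-L_s/L_t\le\eta_t/4,\qquad\sqrt{2L_s}/\ell_s\le\eta_t/4.\tag{14}$$

The interval $[t^-/2,t^-]$ has length at least $t\ell_t^{-1/4}/2$, while $(J_t+1)(a_t+1)=O(Kt/\ell_t)$. It therefore contains $a_t+1$ consecutive exploitation rounds. Let $s$ be the last of them. In round $s$, no arm is open and every earlier exploration pull has age at least $a_t$.

Put $n=n_*(s)$, $\bar S=\bar S_{*,n}(a_t)$ and $m=m_*(a_t)$, so that $x_{*,n}(s)\ge\bar S$. There are two cases.

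- If $n\ge\ell_s^2$, then $G_t$, (11) and (14) give $V(s)\ge m-2\sqrt{L_s/(2n)}\ge m-\eta_t/4$.
- If $n<\ell_s^2$, the divergence test in (9) fails for arm $*$. Then $n\,d_*^+(\bar S,V(s))>L_s\ge n\,d_*^+(\bar S,m)$, so $V(s)>m$.

Since $t$ is settled, $m\ge\mu^*-\eta_t/2$. By (12) and (14),
$$\min\{V(t^-),V(t)\}\ge\mu^*-\eta_t\ge\mu^*-\delta.\tag{15}$$
By (13), $V_i(t)\le\mu_i$ for every $i$. In particular, $V(t)\le\mu^*\le V(t^-)+\eta_t$, so round $t$ is not alert. If it is calm, the chosen arm has mean at least $V(t)>\mu^*-\Delta_{\min}$ and is optimal.

**Step 2: exploration in settled rounds.** Suppose that a suboptimal arm $i$ is explored in a large settled round $t\le T$ in which $G_t$ holds. Let $n=n_i(t)$. Note that $n\ge2\sqrt{\ell_t}$ implies $n\ge q_t$. By (9) and (15), at least one of the following holds:

- $n<2\sqrt{\ell_T}$;
- $\bar R_{i,n}>\mu_i+\delta$;
- $\bar R_{i,q_t}>\mu_i+\delta$ and $n<\ell_t^2\le q_t^4$;
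- $\gamma\,n\,d_i(\mu_i+\delta,\mu^*-\delta)\le L_T$.

Each value of $n$ occurs in at most one exploration pull of arm $i$. By Hoeffding's inequality [5], the expected number of these pulls is at most
$$\frac{L_T}{\gamma\,d_i(\mu_i+\delta,\mu^*-\delta)}+2\sqrt{\ell_T}+2+\sum_{q\ge1}(1+q^4)e^{-2\delta^2q}.\tag{16}$$

**Step 3: the rounds up to the last unsettled one.** Let $\tau\le T$ be the last unsettled round. Steps 1 and 2 cover all later rounds. If $\tau$ does not exist or is not large, the remaining regret is bounded by a constant. We therefore assume that $\tau$ is large, and write $\ell=\ell_\tau$. Then
$$D_T\ge(a_\tau+1)f(a_\tau)\ge\tfrac12\tau\ell^{-13/4}\ge\tau\ell^{-4}.\tag{17}$$

Let $W$ be the set of rounds in $[\tau\ell^{-6},\tau]$, and let $b=\lceil\sqrt\tau\rceil+J_\tau$. For large $\tau$, all $s\le t$ in $W$ satisfy
$$\ell_s\ge\ell/2,\qquad\max\Big\{\eta_s,\ 1-\frac{L_s}{L_t},\ \frac{\sqrt{L_s}}{\ell_s}\Big\}\le\delta,\qquad2b+2s^-\le\delta s.\tag{18}$$

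Some round $s_0\in[\lceil\sqrt\tau\rceil,b]$ is an exploitation round. By then, every arm has at least $2\sqrt{\ell_{s_0}}\ge\sqrt{2\ell}\ge q_\tau$ exploration pulls. So in a round $t\in W$, each pilot estimate uses exactly $q_t\ge\sqrt{\ell/2}$ pulls, all of age at least $t-b$.

Let $G$ be the event that the following three statements hold.

- $n\,d_i(\bar R_{i,n},\mu_i)\le\ell/2$ for all $i$ and $1\le n\le2\ell^2$.
- $\bar R_{i,n}\le\mu_i+\delta$ for all $i$ and $\sqrt{\ell/2}\le n\le2\ell^2$.
- $\bar S_{*,n}(a)\ge m_*(a)-\delta$ for all finite $a$ and $\sqrt{\ell/2}\le n\le2\ell^2$.

The third statement needs a union bound over only $2/\delta+1$ ages. For each integer $j\ge0$, take the first age at which $m_*(a)\ge j\delta/2$, if there is one. If the inequality holds with $\delta/2$ at these ages, then it holds with $\delta$ at every age, because $\bar S_{*,n}(a)$ is nondecreasing in $a$. By (1) and Hoeffding's inequality, for large $\tau$,
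$$\mathbb P(G^c)\le4K\ell^2e^{-\ell/2}+2\ell^2(K+2/\delta+1)\exp\big(-\tfrac12\delta^2\sqrt{\ell/2}\big)\le\ell^{-5}.$$

Within the first $\tau$ rounds, consider the event $G^c$, the rounds before $\tau\ell^{-5}$, and the exploration rounds. By (17), their total contribution to the regret is at most
$$2\tau\ell^{-5}+J_\tau\le\delta D_T.\tag{19}$$
It remains to treat the exploitation rounds in $[\tau\ell^{-5},\tau]$ on the event $G$, which we assume from now on.

For $t\in W$ we have
$$V_i(t)\le\mu_i,\qquad p_i(t)\le\mu_i+\delta,\qquad p_*(t)\ge\mu^*-f(t-b)-\delta.\tag{20}$$
Put $h(t)=\mu^*-V(t)$. The exploitation rule and (20) give, for $t\in W$,
$$\Delta_{i_t}\le h(t)+\delta\qquad\text{if $t$ is calm or alert},\tag{21}$$
$$\Delta_{i_t}\le f(t-2b)+2\delta\qquad\text{if $t$ is alert}.\tag{22}$$

**Step 4: an inequality for pairs of ages.** Let $t\in W$, and let $a\le a'$ be integers with $a\in W$ and $a+a'=t-2b$. We claim that
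$$h(t)-3\delta\le\frac c2\big(f(a)+f(a')\big).\tag{23}$$
The idea is that the reward visible at age $a$ determines how many samples are taken near round $a$, and these samples have age about $a'$ in round $t$.

Since $b\ge J_\tau$, there is an exploitation round $s\in[a+b,a+2b]$. Put
$$n=n_*(s),\qquad x=p_*(s),\qquad y=x_{*,n}(t),\qquad v=V(t)+\delta.$$
Arm $*$ is not open in round $s$, so $n\ge2\sqrt{\ell_s}\ge\sqrt{\ell/2}$. Its first $n$ exploration pulls have age at least $t-s\ge a'$ in round $t$. By $G$ and (20),
$$x\ge\mu^*-f(a)-\delta,\qquad y\ge\mu^*-f(a')-\delta.\tag{24}$$

We first show that
$$y-v\le\theta(v-x)_++\delta.\tag{25}$$
We may assume $y>v$. By (11) and (18),
$$\mathrm{lcb}_*(y,n,L_s)\le\mathrm{lcb}_*(y,n,L_t)+\delta\le v,$$
and hence $n\,d_*(y,v)\le L_s$. If $n\ge\ell_s^2$, this gives $y-v\le\sqrt{L_s}/\ell_s\le\delta$, which proves (25).

If $n<\ell_s^2$, the divergence test in (9) fails, so $\gamma n\,d_*^+(x,V(s))>L_s$. By (12) and (18), $V(s)\le v$. It follows that $x<v$ and $\gamma\,d(x,v)>d(y,v)$. If we had $y\ge v+\theta(v-x)$, then (10) with $w=v-x$ would give $d(y,v)\ge\gamma\,d(x,v)$, a contradiction. This proves (25).

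Let $h'=h(t)-3\delta$. Substituting (24) into (25) gives
$$h'-f(a')\le\theta\big(f(a)-h'\big)_+.$$
If $f(a)<h'$, this would force $f(a')\ge h'>f(a)$, although $f$ is nonincreasing. Hence $f(a)\ge h'$, and
$$(1+\theta)h'\le\theta f(a)+f(a')\le\theta\big(f(a)+f(a')\big).$$
This is (23).

**Step 5: summation.** Let $g_s=(\Delta_{i_s}-6\delta)_+$ if $s$ is an exploitation round, and $g_s=0$ otherwise.

Take a calm round $t\in[\tau\ell^{-5},\tau]$ and consider its *block* $I_t=\{t^-,\dots,t\}\subseteq W$. By (12), (18) and calmness, every $s\in I_t$ has
$$V(s)\ge V(t^-)-\delta\ge V(t)-2\delta.$$
By (21), $g_s\le(h(t)-3\delta)_+$ throughout the block.

Let $A_t=\{t^-,\dots,t-2b-t^-\}$. This set is invariant under $a\mapsto t-2b-a$. By (18) it has at least $(1-\delta)t$ elements, and $A_t+2b\subseteq I_t$. Summing (23) over the pairs $\{a,t-2b-a\}$ for $a\in A_t$ gives
$$(1-\delta)\,t\,(h(t)-3\delta)_+\le c\sum_{a\in A_t}f(a)\le c\sum_{s\in I_t}f(s-2b).$$
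Since $|I_t|\le t$, we obtain
$$\sum_{s\in I_t}g_s\le\frac c{1-\delta}\sum_{s\in I_t}f(s-2b).\tag{26}$$

Now select blocks from right to left. Start with the block of the last calm round in $[\tau\ell^{-5},\tau]$. Continue with the block of the last calm round in this range that precedes all blocks selected so far, and stop when no such round remains. The selected blocks are disjoint and contain every calm round of the range.

Every other exploitation round $s$ of the range is alert, so $g_s\le f(s-2b)$ by (22). Using (26) and $c\ge1$, we find
$$\sum_{\tau\ell^{-5}\le s\le\tau}g_s\le\frac c{1-\delta}\sum_{s\in W}f(s-2b)\le\frac{c\,D_T}{1-\delta}.$$
Every gap is either zero or at least $\Delta_{\min}$. In an exploitation round we thus have $g_s\ge(1-6\delta/\Delta_{\min})\Delta_{i_s}$.

Combining this with Step 1, (16) and (19) gives
$$\mathcal R_T\le\sum_{i:\Delta_i>0}\frac{\Delta_iL_T}{\gamma\,d_i(\mu_i+\delta,\mu^*-\delta)}+2K\sqrt{\ell_T}+\Big(\frac c{(1-\delta)(1-6\delta/\Delta_{\min})}+\delta\Big)D_T+C(\delta,K).$$
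As $\delta\to0$, the coefficient of $L_T$ tends to $H_d/\gamma$ and that of $D_T$ tends to $c$. Choose $\delta$ so that both are within $\varepsilon/2$ of their limits. Since $L_T=\ln T+O(\sqrt{\ell_T})$, the remaining terms are at most $\frac\varepsilon2\ln T+C$. None of these choices depends on $T$ or on the spreads. ∎

## 6 Conclusions

An agent in the TP-MAB setting does not need to know when rewards arrive. To first order, its regret is at most an exploration term plus a multiple of the delay mass of the optimal arm, even for arm-dependent and unbounded spreads. The best multiple is $1$ at the Hoeffding exploration constant and $2-2/e$ at the Lai–Robbins constant. `TP-LCB-FR` attains both.

Several questions remain. The additive constant given by our proof is exponential in a power of $1/\Delta_{\min}$, and it would be useful to obtain the same coefficients with a polynomial remainder. Theorem 5.1 gives trade-offs for exploration at a multiple of the Lai–Robbins rate, but we do not show that they are optimal for $\gamma<1$. Finally, one could ask for the delay coefficient of policies whose exploration adapts to the whole reward distribution of each arm.

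## A Proofs

### A.1 The concentration condition (1)

Hoeffding's inequality [5] concerns a sum of independent variables whose ranges have lengths $w_j$. It states that the sum exceeds its mean by $x$ or more with probability at most $\exp(-2x^2/\sum_jw_j^2)$, and likewise for the lower tail. Applying it to the z-groups of $n$ pulls proves the first case of (2).

For the second case, let $B_{\max}=\max_kB(k)$. Put $\pi_k=\mathbb EZ^i_k/B(k)$ if $B(k)>0$ and $k\phi\le a$, and $\pi_k=0$ otherwise. Then $m=m_i(a)=\sum_kB(k)\pi_k$. For every real $\xi$,
$$\mathbb Ee^{\xi S^i(a)}\le\prod_k\big(1-\pi_k+\pi_ke^{\xi B(k)}\big)\le\prod_k\big(1-\pi_k+\pi_ke^{\xi B_{\max}}\big)^{B(k)/B_{\max}}\le\big(1-m+me^{\xi B_{\max}}\big)^{1/B_{\max}}.$$
The three inequalities use convexity of the exponential, concavity of $z\mapsto z^{B(k)/B_{\max}}$, and concavity of the logarithm, in that order. Chernoff's method then bounds each tail of $\bar S_{i,n}(a)$ at $x$ by $\exp(-n\,\mathrm{kl}(x,m)/B_{\max})$, which gives (1).

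Treating $S^i(a)\in[0,1]$ as a single group proves both cases with $\rho_i=1$, without any independence within a pull.

### A.2 Properties of the lower confidence bound

For $v\in[0,1]$, we have $\mathrm{lcb}_i(x,n,L)\le v$ if and only if $x\le v$ or $n\,d_i(x,v)\le L$. This condition is preserved when $x$ decreases, so $\mathrm{lcb}_i$ is nondecreasing in $x$. The first inequality in (11) follows from $d_i(x,v)\ge2(x-v)^2$.

For the second, let $v'=\mathrm{lcb}_i(x,n,L')$ and $v=v'+(1-L/L')(x-v')$. Convexity and $d_i(x,x)=0$ give
$$n\,d_i(x,v)\le(L/L')\,n\,d_i(x,v')\le L.$$
Hence $\mathrm{lcb}_i(x,n,L)\le v\le v'+1-L/L'$.

### A.3 Condition (10) for the Bernoulli divergence

Let $0<w\le v$ and $v+\theta w\le1$. The second derivative of $x\mapsto\mathrm{kl}(x,v)$ is $1/(x(1-x))$. For $\xi\in[0,\theta]$ we have $v+w\xi\le v(1+\xi)$ and $1-v-w\xi\le1-v$. Taylor's formula therefore gives
$$\mathrm{kl}(v+\theta w,v)=\int_0^\theta\frac{w^2(\theta-\xi)}{(v+w\xi)(1-v-w\xi)}\,\mathrm d\xi\ \ge\ \frac{w^2}{v(1-v)}\int_0^\theta\frac{\theta-\xi}{1+\xi}\,\mathrm d\xi.$$
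The last integral equals $(1+\theta)\ln(1+\theta)-\theta$. On the other hand, $\ln z\le z-1$ gives
$$\mathrm{kl}(v-w,v)\le\frac{w^2}{v(1-v)}.$$
This proves (10) with $\gamma=(1+\theta)\ln(1+\theta)-\theta$. This value increases from $2\ln2-1$ at $\theta=1$ to $1$ at $\theta=e-1$. ∎
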